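\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\KL}{\operatorname{KL}}

\title{Simple Proofs for Geometric Diffusion Bridges\\ via Endpoint Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model that carries one molecular geometry to another should reproduce the joint law of the two states and respect rigid motions. Luo et al.\ showed that their Geometric Diffusion Bridge does both, and that chains of such bridges recover the dynamics behind trajectory data. Their proofs pass through both Kolmogorov equations, a generator computation, Girsanov's theorem and a disintegration of Wiener measure. In this work, we give short, self-contained proofs of their three theorems. The bridge theorem, with a general reference drift, follows from one reweighting and one cancellation in It\^o's product rule. The convergence theorem follows from completing a square and applying Jensen's inequality twice, with no stochastic calculus. This argument needs fewer assumptions than the original, and under the original assumptions it turns the qualitative limit into an error bound of order $N^{-2}$ on each of the $N$ segments.
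\end{abstract}

\section{Introduction}

Many tasks in chemistry and materials science ask for a later geometric state of a system, such as a relaxed structure, given an earlier one. Luo et al.~\cite{gdb} approach these tasks with the Geometric Diffusion Bridge (GDB). Their central result \cite[Theorem 3.3]{gdb} exhibits a stochastic differential equation (SDE) whose endpoints have a prescribed joint law and whose transition density is $\mathrm{SE}(3)$-equivariant. Two further results \cite[Theorems 3.4 and 3.5]{gdb} show that a chain of these bridges reproduces a sampled trajectory and, as the sampling is refined, approaches the underlying diffusion in Kullback--Leibler (KL) divergence.

Existing proofs rely on general machinery. One route, taken in~\cite{gdb}, derives the symmetry from the Fokker--Planck equation and the drift from the backward Kolmogorov equation. A shorter route reweights a reference process and then invokes an $h$-transform theorem~\cite{abm} or Girsanov's theorem~\cite{bocchi,pieper}. For convergence, \cite{gdb} computes the exact density of a pinned diffusion with respect to a Brownian bridge, and imposes several hypotheses to control its terms.

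In this work, we keep the classical reweighting and replace the machinery by two choices of test function. To identify the drift, we test against a complex exponential. It is bounded, so no integrability condition has to be checked. To bound the KL divergence, we normalize a test function separately for each pair of endpoints. The endpoint law then drops out, and what remains is a shift of finitely many Gaussian variables.

Overall, we obtain all three theorems without using any lemma of~\cite{gdb}, any $h$-transform theorem, or the theorems of Girsanov and L\'evy. The convergence proof also gives explicit rates and applies to drifts that are not gradients.

\section{Background}

\subsection{Problem Definition}

Geometric states form a Euclidean space $\cR$ of dimension $d$. For $n$ objects this is $\mathbb{R}^{3n}$, or its subspace of configurations with zero center of mass. Each $g\in\mathrm{SE}(3)$ acts by $gz=O_gz+a_g$ with $O_g$ orthogonal; on the centered subspace, $a_g=0$. The data consist of a law $q_0$ for the initial state $x$ and a conditional density $q(y|x)$ for the target state $y$. The goal is a diffusion $(R_t)_{t\in[0,T]}$ with an equivariant transition density and with $(R_0,R_T)\sim q_0(\dd x)\,q(y|x)\,\dd y$.

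\subsection{Reference Diffusions}\label{sec:reference}

Let $W$ be a standard Wiener process in $\cR$ with respect to a filtration $(\cF_t)$ and a probability $\PP$. The reference SDE is
\begin{equation}\label{eq:ref}
\dd R_t=f(R_t,t)\,\dd t+\sigma(t)\,\dd W_t,
\end{equation}
with locally bounded coefficients and scalar $\sigma$. Write $p(z',t'|z,t)$ for its transition density, and set
\begin{equation}\label{eq:h}
h(y,T;x)=\frac{q(y|x)}{p(y,T|x,0)},\qquad
h(z,t;x)=\int p(y,T|z,t)\,h(y,T;x)\,\dd y\quad(t<T).
\end{equation}
Gradients act on $z$. We work in the setting of~\cite{gdb}, which we make explicit:
\begin{itemize}
\item[(S)] \emph{Symmetry.} For all $g\in\mathrm{SE}(3)$, $f(gz,t)=O_gf(z,t)$ and $q(gy|gx)=q(y|x)$.
\item[(R)] \emph{Regularity.} From every starting point and time, Eqn.~\eqref{eq:ref} has a solution that is unique in law and Markov with respect to $(\cF_t)$. The density $p$ is positive, continuous in $z'$ and differentiable in $z$. On $\cR\times(0,T)$, the function $h(\cdot,\cdot\,;x)$ is of class $C^{2,1}$, and its gradient may be taken under the integral in Eqn.~\eqref{eq:h}.
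\end{itemize}
Condition (R) records what~\cite{gdb} assumes or uses without comment. There, the SDE determines its transition density, $\nabla\log p$ appears in the statement, $h$ is taken to be smooth on all of $\cR\times[0,T]$ (Proposition~3.2), and the proof differentiates under the integral. Sec.~\ref{sec:brownian} verifies (R) for every $q$ when the reference is Brownian. Of the other two hypotheses in~\cite{gdb}, equivariance of the Wiener kernel is automatic, and invariance of $q_0$ will not be needed.

\section{Geometric Diffusion Bridge via Endpoint Reweighting}

Three properties have to be established:
\begin{itemize}
\item \emph{Coupling and symmetry}: the bridge has the right endpoint law and an equivariant kernel.
\item \emph{Dynamics}: the bridge solves the SDE whose drift GDB learns.
\item \emph{Trajectories}: a chain of bridges matches the sampled states and approximates the path between them.
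\end{itemize}
Sec.~\ref{sec:bridge} treats the first two and Sec.~\ref{sec:chain} the third. Table~\ref{tab:tools} compares the tools involved. Complete proofs are in Appendix~\ref{app:proofs}.

\begin{table}[ht]
\centering\small
\caption{Main general results used by each proof.}\label{tab:tools}
\smallskip
\begin{tabular}{p{0.19\textwidth}p{0.35\textwidth}p{0.35\textwidth}}
\toprule
\textbf{Proof} & \textbf{Bridge theorem} & \textbf{Convergence theorem}\\
\midrule
Luo et al.~\cite{gdb} & Both Kolmogorov equations; passage from a generator to an SDE & KL chain rule; Girsanov's theorem; It\^o's formula; disintegration\\
\addlinespace
Shorter classical routes (Sec.~\ref{sec:related}) & An $h$-transform theorem, or It\^o's formula and Girsanov's theorem & KL chain rule; entropy--energy inequality (via Girsanov's theorem)\\
\addlinespace
This paper & It\^o's formula & Variational formula for KL; Jensen's inequality\\
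\bottomrule
\end{tabular}
\end{table}

\subsection{Equivariant Diffusion Bridge}\label{sec:bridge}

Start the reference process from $R_0\sim q_0$ and weight each path by a function of its endpoints:
\begin{equation}\label{eq:Q}
\dd\QQ=\frac{q(R_T|R_0)}{p(R_T,T|R_0,0)}\,\dd\PP .
\end{equation}
The same process $R$, viewed under $\QQ$, is the bridge.

\begin{theorem}[Equivariant Diffusion Bridge; Theorem 3.3 of \cite{gdb}]\label{thm:bridge}
Assume (S) and (R). Then $\QQ$ is a probability measure, under which the following hold.
\begin{itemize}
\item[(a)] The pair $(R_0,R_T)$ has law $q_0(\dd x)\,q(y|x)\,\dd y$.
\item[(b)] Given $R_0=x$, the process is Markov with transition density
\begin{equation}\label{eq:kernel}
q_\cR(z',t'|z,t;x)=p(z',t'|z,t)\,\frac{h(z',t';x)}{h(z,t;x)},\qquad 0\le t<t'\le T,
\end{equation}
where $z=x$ if $t=0$. Moreover, $q_\cR(gz',t'|gz,t;gx)=q_\cR(z',t'|z,t;x)$ for all $g\in\mathrm{SE}(3)$.
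\item[(c)] There is a Wiener process $B$ such that
\begin{equation}\label{eq:bridge}
\dd R_t=\Big[f(R_t,t)+\sigma^2(t)\,\E_\QQ\big[\nabla\log p(R_T,T|R_t,t)\,\big|\,R_0,R_t\big]\Big]\dd t+\sigma(t)\,\dd B_t .
\end{equation}
The conditional expectation equals $\nabla\log h(R_t,t;R_0)$ for $0<t<T$.
\end{itemize}
Condition (S) is needed only for the equivariance in (b).
\end{theorem}

Since (R) concerns only the open time interval, the drift integral in Eqn.~\eqref{eq:bridge} is understood as an improper integral at $0$ and $T$. It is an ordinary integral when $h$ is smooth and positive on the closed interval, as in~\cite{gdb}. Joint densities given $R_0$ are products of the kernels~\eqref{eq:kernel}, so conditional densities taken backward in time are equivariant too.

\subsection{Chain of Equivariant Diffusion Bridges}\label{sec:chain}

Trajectory data are handled by running one bridge between each pair of consecutive states.

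\begin{theorem}[Chain of Equivariant Diffusion Bridges; Theorem 3.4 of \cite{gdb}]\label{thm:chain}
Let $(\tilde R^0,\dots,\tilde R^N)$ be a Markov chain with initial law $q_0$ and transition densities $q^1,\dots,q^N$, each as in Theorem~\ref{thm:bridge}. For $0\le i<N$, let $R^i$ be the bridge for $q^{i+1}$, run with fresh randomness from $R^0_0\sim q_0$ if $i=0$ and from $R^i_0=R^{i-1}_T$ otherwise. Then $(R^0_0,R^0_T,R^1_T,\dots,R^{N-1}_T)$ has the law of $(\tilde R^0,\dots,\tilde R^N)$.
\end{theorem}

We next compare the chain with the true dynamics between the sampling times. As in the precise version of \cite[Theorem 3.5]{gdb}, stated in the appendix of that paper, the total time is $NT=1$ and the bridges are Brownian, with the noise level of the data.

\begin{theorem}[Convergence; quantitative form of Theorem 3.5 of \cite{gdb}]\label{thm:kl}
Let $X$ be a Markov solution of $\dd X_t=b(X_t)\,\dd t+\sigma\,\dd W_t$ on $[0,1]$, where $\sigma>0$, $b$ is continuous, and $A=\sup_t\E|b(X_t)|^2<\infty$. Put $T=1/N$ and build the chain from $\tilde R^i=X_{iT}$ with reference SDE $\dd R_t=\sigma\,\dd W_t$. Let $\mu_i^*$ be the law of $(X_{iT+t})_{t\in[0,T]}$ and $\mu^i_\cR$ the law of $R^i$. Then
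\begin{equation}\label{eq:rate1}
\max_i\KL(\mu_i^*\|\mu_\cR^i)\le\frac{A}{2\sigma^2N}\xrightarrow[N\to\infty]{}0 .
\end{equation}
If $b$ is $L$-Lipschitz, then also
\begin{equation}\label{eq:rate2}
\max_i\KL(\mu_i^*\|\mu_\cR^i)\le\frac{L^2}{N^2}\Big(d+\frac{A}{\sigma^2N}\Big).
\end{equation}
\end{theorem}

In~\cite{gdb}, $b=-\nabla H$ with $H\in C^2$, $|\nabla H(z)|\le K(1+|z|)$ and $\E|X_t|^2<M$. These give $A\le2K^2(1+M)$, so Eqn.~\eqref{eq:rate1} contains the original theorem. It uses none of the other four hypotheses made there: the Lipschitz condition, Novikov's condition, continuity of $t\mapsto\E H(X_t)$, and an upper bound on $\Delta H-|\nabla H|^2/\sigma^2$.

Eqn.~\eqref{eq:rate2} also controls the whole path. For both $X$ and the chain, a segment depends on the past only through its starting point, and the starting points have the same laws. By the chain rule for KL divergence~\cite{de}, the divergence between the two laws on $[0,1]$ is therefore $\sum_i\KL(\mu_i^*\|\mu_\cR^i)=O(1/N)$.

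\subsection{The Brownian Reference}\label{sec:brownian}

The implementation in~\cite{gdb} takes $f=0$ and a constant $\sigma>0$. In this case everything is explicit.

\paragraph{Regularity.} The function $h(z,t;x)$ is the integral against $q(y|x)\,\dd y$ of
\[
\Big(\frac{T}{T-t}\Big)^{d/2}\exp\Big(\frac{|y-x|^2}{2\sigma^2T}-\frac{|y-z|^2}{2\sigma^2(T-t)}\Big).
\]
For $0<t<T$ the coefficient of $|y|^2$ is negative. This expression and each of its $(z,t)$-derivatives are thus bounded in $y$, locally uniformly in $(z,t)$. By dominated convergence, (R) holds for every density $q$.

\paragraph{Path law.} Let $\ell(x,y)$ denote the straight path $t\mapsto x+\frac tT(y-x)$. The Brownian bridge $\beta_t=W_t-\frac tTW_T$ is independent of $(\cF_0,W_T)$, because $W$ is independent of $\cF_0$, and $\beta$ and $W_T$ are jointly Gaussian and uncorrelated. Hence, under $\PP$,
\begin{equation}\label{eq:chord}
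R=\ell(R_0,R_T)+\sigma\beta,\qquad\text{with $\beta$ a Brownian bridge independent of $(R_0,R_T)$.}
\end{equation}
The weight in Eqn.~\eqref{eq:Q} depends only on $(R_0,R_T)$, so Eqn.~\eqref{eq:chord} remains true under $\QQ$. This description defines the bridge for any endpoint law, with or without a density.

\section{Related Works}\label{sec:related}

\paragraph{Reweighted diffusions.} The construction~\eqref{eq:Q} is classical; see Doob~\cite{doob}, Jamison~\cite{jamison} and Baudoin~\cite{baudoin}. Apart from~\cite{gdb}, the closest result is due to De Bortoli et al.~\cite{abm}. They obtain parts (a) and (c) of Theorem~\ref{thm:bridge} from the same reweighting and an $h$-transform theorem of Palmowski and Rolski~\cite{pr}, assuming in particular that $h$ is bounded above and away from zero. Our calculation of $\nabla\log h$ is the one in~\cite{abm,gdb}. Recent treatments identify the drift by Girsanov's theorem~\cite{bocchi,pieper}. We instead borrow the complex exponential from Kunita and Watanabe's proof of L\'evy's characterization~\cite{kw} and multiply it directly by the density process.

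\paragraph{Equivariant diffusions.} That equivariant dynamics preserve symmetry is well known for flows~\cite{kohler}, diffusions~\cite{yim} and diffusion bridges~\cite{lu}. Moving a solution by $g$ and appealing to uniqueness is a standard argument, and we claim no novelty for it.

\paragraph{Entropy bounds on path space.} Theorem~\ref{thm:kl} could also be assembled from the KL chain rule and F\"ollmer's entropy--energy inequality~\cite{follmer}, which Lehec~\cite[Proposition 1]{lehec} proves by Girsanov's theorem and localization. The second step of our Lemma~\ref{lem:segment} is a discrete proof of the case we need of its dual form, the lower bound in the Bou\'e--Dupuis formula~\cite{bd}. Freezing the drift at the start of a segment is familiar from the analysis of Langevin sampling~\cite{dalalyan}. Related KL estimates for Schr\"odinger bridges, where marginals rather than couplings are prescribed, appear in~\cite{agarwal,yao}.

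\section{Conclusion}

We have reproved the three theorems on Geometric Diffusion Bridges from the description of a bridge as a reference process reweighted at its endpoints. The coupling and the symmetry are read off from the weight, the drift comes from one product rule, and convergence comes from a finite Gaussian shift. The last argument also weakens the hypotheses and supplies a rate.

\section*{Limitations}

The individual ingredients are classical, and the contribution is the short route through them. For Theorem~\ref{thm:bridge}, the saving over the It\^o--Girsanov argument is smaller than the saving over~\cite{gdb}: it consists of replacing Girsanov's theorem by Eqn.~\eqref{eq:cancel}. For a non-Brownian reference, (R) remains a hypothesis, as it is in~\cite{gdb}. The results concern exact bridges rather than learned ones, and we do not claim that the rates are optimal.

\appendix

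\section{Organization of the Appendix}

Appendix~\ref{app:review} lists the textbook facts that we use. Appendices~\ref{app:bridge}, \ref{app:chain} and~\ref{app:kl} prove Theorems~\ref{thm:bridge}, \ref{thm:chain} and~\ref{thm:kl}. Expectations without a subscript are taken under $\PP$.

\section{Proof of Theorems}\label{app:proofs}

\subsection{Review of Standard Tools}\label{app:review}

For Theorem~\ref{thm:bridge} we use It\^o's formula, including the product rule, and two basic facts about martingales~\cite{ry}. First, a continuous local martingale of finite variation is constant. Second, a continuous local martingale whose modulus is at most a constant times a continuous martingale is itself a martingale. Indeed, by optional stopping, its stopped values on a compact time interval are uniformly integrable.

For Theorem~\ref{thm:kl} we use the Donsker--Varadhan formula \cite[Lemma 1.4.3]{de}: for any Borel probability measures $\mu,\nu$ on a Polish space,
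\begin{equation}\label{eq:dv}
\KL(\mu\|\nu)=\sup\Big\{\int F\,\dd\mu-\log\int e^F\,\dd\nu\ :\ F\text{ bounded and continuous}\Big\}.
\end{equation}
We apply it on $C([0,T];\cR)$ with the uniform norm.

\subsection{Proof of Theorem~\ref{thm:bridge}}\label{app:bridge}

\begin{proof}
By the Markov property, $Z_t=h(R_t,t;R_0)$ satisfies $Z_t=\E[Z_T|\cF_t]$, and $Z_0=\int q(y|R_0)\,\dd y=1$. Hence $\QQ=Z_T\PP$ is a probability measure under which $R_0$ still has law $q_0$. Condition on $R_0=x$. For $s<t\le T$ we have $Z_s>0$, and Bayes' rule gives
\begin{equation}\label{eq:bayes}
\E_\QQ[Y|\cF_s]=\E[Z_tY|\cF_s]/Z_s\qquad\text{for bounded $\cF_t$-measurable $Y$.}
\end{equation}

\emph{Coupling.} Taking $Y$ to be a function of $R_t$ gives the Markov property and the kernel~\eqref{eq:kernel}. From time $0$ to time $T$ this kernel is $q(\cdot|x)$, which proves (a).

\emph{Symmetry.} If $R$ solves Eqn.~\eqref{eq:ref} from $(z,t)$, then by (S) the process $gR$ solves it from $(gz,t)$, driven by the Wiener process $O_gW$. Solutions are unique in law and $g$ preserves volume, so $p(gz',t'|gz,t)=p(z',t'|z,t)$. Since $q$ is invariant too, substituting $y\mapsto gy$ in Eqn.~\eqref{eq:h} gives $h(gz,t;gx)=h(z,t;x)$. Every factor in Eqn.~\eqref{eq:kernel} is thus invariant, which proves (b).

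\emph{Dynamics.} For $0<t<T$ put $u_t=\sigma(t)\nabla\log h(R_t,t;x)$. In It\^o's formula for $Z$ the $\dd t$ term vanishes, because $Z$ is a martingale. Hence $\dd Z_t=Z_t\,u_t\cdot\dd W_t$. Fix $s\in(0,T)$ and $\theta\in\cR$, and for $s\le t<T$ let
\[
B_{s,t}=W_t-W_s-\int_s^tu_r\,\dd r,\qquad
Y_t=\exp\Big(\ii\theta\cdot B_{s,t}+\tfrac12|\theta|^2(t-s)\Big).
\]
Then $\dd Y=Y\,\ii\theta\cdot(\dd W-u\,\dd t)$, and in the product rule the cross term cancels this drift:
\begin{equation}\label{eq:cancel}
\dd(ZY)=ZY\big[u\cdot\dd W+\ii\theta\cdot(\dd W-u\,\dd t)+\ii\theta\cdot u\,\dd t\big]=ZY\,(u+\ii\theta)\cdot\dd W .
\end{equation}
As $|ZY|\le e^{|\theta|^2T/2}Z$, the local martingale $ZY$ is a martingale. Eqn.~\eqref{eq:bayes} now gives $\E_\QQ[Y_t|\cF_s]=1$ for every $\theta$. This says that, under $\QQ$, the increment $B_{s,t}$ has law $\mathcal N(0,(t-s)I)$ and is independent of $\cF_s$. The continuous family $(B_{s,t})$ therefore has the law of the increments of a Wiener process. In particular it has almost sure limits as $s\downarrow0$ and $t\uparrow T$, and $B_t=B_{0,t}$ is a $\QQ$-Wiener process on $[0,T]$.

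Substituting $\dd W=\dd B+u\,\dd t$ into Eqn.~\eqref{eq:ref} produces the drift $f+\sigma^2\nabla\log h$. Finally, Eqns.~\eqref{eq:h} and~\eqref{eq:kernel} give
\[
\nabla\log h(z,t;x)=\int\nabla p(y,T|z,t)\,\frac{h(y,T;x)}{h(z,t;x)}\,\dd y
=\int\nabla\log p(y,T|z,t)\;q_\cR(y,T|z,t;x)\,\dd y,
\]
which is the conditional expectation in (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:chain}}\label{app:chain}

\begin{proof}
Given its starting point and all earlier bridges, $R^i$ ends at a point with density $q^{i+1}(\cdot|R^i_0)$, by Theorem~\ref{thm:bridge}. The successive endpoints thus form a Markov chain with initial law $q_0$ and transition densities $q^1,\dots,q^N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kl}}\label{app:kl}

We first treat a single segment. The vector $c$ below can be taken to be $0$ for the original theorem; other values serve only for Eqn.~\eqref{eq:rate2}.

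\begin{lemma}\label{lem:segment}
Let $X_t=X_0+\int_0^tb_s\,\dd s+\sigma W_t$ on $[0,T]$, where $X_0$ is $\cF_0$-measurable and $(b_t)$ is continuous and adapted. Let $\mu$ be the law of $X$, and let $\nu$ be the law of $\ell(X_0,X_T)+\sigma\beta$ for a Brownian bridge $\beta$ independent of $X$. Then, for every $\cF_0$-measurable vector $c$,
\[
\KL(\mu\|\nu)\le\varepsilon:=\frac{T}{2\sigma^2}\sup_{t\le T}\E|b_t-c|^2 .
\]
\end{lemma}

\begin{proof}
We may assume $\varepsilon<\infty$.

\emph{Step 1: normalize at the endpoints.} Given a bounded continuous function $F$ of the path, define
\[
\psi(x,y)=\log\E\,e^{F(\ell(x,y)+\sigma\beta)},\qquad G(\omega)=F(\omega)-\psi(\omega_0,\omega_T).
\]
Both are bounded and continuous. By Jensen's inequality,
\[
\int F\,\dd\mu-\log\int e^F\,\dd\nu=\E F(X)-\log\E\,e^{\psi(X_0,X_T)}\le\E G(X).
\]
By Eqn.~\eqref{eq:dv}, it suffices to show $\E G(X)\le\varepsilon$. We compare $X$ with $V_t=X_0+ct+\sigma W_t$. The path $V-\ell(V_0,V_T)$ is $t\mapsto\sigma(W_t-\frac tTW_T)$, which has the law of $\sigma\beta$ and is independent of $(V_0,V_T)$. The definition of $\psi$ therefore gives $\E\,e^{G(V)}=1$.

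\emph{Step 2: shift the increments.} Let $m\ge1$ and $\delta=T/m$. For $0\le k<m$ put
\[
\xi_k=W_{(k+1)\delta}-W_{k\delta},\qquad v_k=\frac{b_{k\delta}-c}{\sigma},\qquad\text{and let}\quad
D=\prod_{k<m}e^{-v_k\cdot\xi_k-\delta|v_k|^2/2}.
\]
Since $\xi_k$ is centered and independent of $v_k$, we have $\E\log D=-\frac\delta2\sum_k\E|v_k|^2\ge-\varepsilon$. Completing the square shows that the $\mathcal N(0,\delta I)$ density $\gamma$ satisfies $\gamma(\xi)\,e^{-v\cdot\xi-\delta|v|^2/2}=\gamma(\xi+\delta v)$. Hence, for bounded measurable $\Phi$,
\begin{equation}\label{eq:shift}
\E\big[D\,\Phi\big(X_0,c,(\xi_k+\delta v_k)_{k<m}\big)\big]=\E\,\Phi\big(X_0,c,(\xi_k)_{k<m}\big).
\end{equation}
To see this, integrate out $\xi_{m-1},\dots,\xi_0$ in that order. Given $\cF_{k\delta}$, the vector $v_k$ and all earlier variables are constants, so translating $\xi_k$ removes both its shift and its factor in $D$.

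Let $V^m$ and $X^m$ be the polygonal paths that start at $X_0$ and have, on $[k\delta,(k+1)\delta]$, the respective increments
\[
\delta c+\sigma\xi_k\qquad\text{and}\qquad\delta c+\sigma(\xi_k+\delta v_k)=\delta b_{k\delta}+\sigma\xi_k .
\]
By Jensen's inequality and Eqn.~\eqref{eq:shift},
\[
\E G(X^m)-\varepsilon\le\E\log\big(De^{G(X^m)}\big)\le\log\E\big[De^{G(X^m)}\big]=\log\E\,e^{G(V^m)} .
\]
The paths of $b$ and $W$ are continuous, so $X^m\to X$ and $V^m\to V$ uniformly, almost surely, as $m\to\infty$. Bounded convergence yields $\E G(X)-\varepsilon\le\log\E\,e^{G(V)}=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kl}]
By Theorem~\ref{thm:chain} and Eqn.~\eqref{eq:chord}, $\mu^i_\cR$ is the law of $\ell(X_{iT},X_{(i+1)T})+\sigma\beta$ with $\beta$ an independent Brownian bridge. Apply Lemma~\ref{lem:segment} to $(X_{iT+t})_{t\le T}$, with filtration $(\cF_{iT+t})$ and $b_t=b(X_{iT+t})$. The choice $c=0$ gives Eqn.~\eqref{eq:rate1}.

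If $b$ is $L$-Lipschitz, choose $c=b(X_{iT})$. For $t\le T$, the SDE and the Cauchy--Schwarz inequality give
\[
\E|b_t-c|^2\le L^2\,\E|X_{iT+t}-X_{iT}|^2\le2L^2\big(AT^2+\sigma^2Td\big).
\]
Multiplying by $T/(2\sigma^2)$ and setting $T=1/N$ gives Eqn.~\eqref{eq:rate2}.
\end{proof}

\end{document}
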